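# Testing Frequency–Severity Independence from Counts and Totals: Sharp Rates for an Arbitrary Severity Law

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study mixed pairs $(X,Y)$ in which $Y$ counts events and $X$ is their total size. The null hypothesis is that the unobserved sizes are i.i.d. and independent of their number. Their law is an arbitrary law on $(0,\infty)$. We construct a consistent test with finite-sample level control, and we determine how many observations are needed to detect alternatives at a small mean Kolmogorov distance $\epsilon$.

Over count laws whose fourth moment about a given centre is at most $\sigma^4$, with $\sigma\ge6$, the answer is of order $\sqrt\sigma/\epsilon^2+\sigma^{2/3}/\epsilon^{4/3}$. For each log-concave count law with sufficiently large standard deviation $s_Y$, it is of order $\sqrt{s_Y}/\epsilon^2$. The main step is an estimation theorem. Under the null hypothesis and a logarithmic moment condition on $Y$, the conditional laws of $X$ given $Y$ can be estimated at rate $n^{-1/2}$ in mean Kolmogorov distance, uniformly over all size laws. The results concern sample size, and no efficient algorithm is claimed.

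## 1 Introduction

Whether the number of events is related to their size is a basic question in insurance and hydrology. The classical collective risk model assumes that it is not. Often the individual sizes, called severities, are not recorded, and one observes only their number $Y$ and their total $X$.

Baringhaus and Gaigall [2] used the transform $\psi(s,t)=E(e^{-sX}t^Y)$ to test the compound Poisson exponential model from such pairs. Bucalo Jelić, Cuparić and Milošević [6] used it to test independence of $X$ and $Y$. They assume that $X=0$ exactly when $Y=0$, and their first application is annual rainfall against the number of rainy days.

For data of this kind, independence of $X$ and $Y$ fails even in the classical model. If the severities have Laplace transform $L$, then $E(e^{-sX}\mid Y=k)=L(s)^k$, which varies with $k$. Passing to the average $X/Y$ does not help: its conditional transform $L(s/k)^k$ also varies with $k$, unless the severity is constant (compare [18]). The hypothesis of interest is therefore a different one.

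Let $(X,Y)$ take values in $((0,\infty)\times\mathbb N)\cup\{(0,0)\}$. Write $p_k=P(Y=k)$, and let $P_k$ be the law of $X$ given $Y=k$. Products and powers of measures denote convolution, and $\mu^0=\delta_0$. We test
$$H_0:\quad\text{there is a law }\mu\text{ on }(0,\infty)\text{ with }P_k=\mu^k\text{ whenever }p_k>0 .$$
Suppose that, given $Y=k$, the severities are i.i.d. with some law $\mu_k$. Then uniqueness of Laplace transforms shows that $H_0$ holds exactly when $\mu_k$ does not depend on $k\geq1$. We do not restrict the alternatives to this form.

With $\rho$ the Kolmogorov distance, we measure departure from $H_0$ by
$$\Delta=\inf_\nu\sum_kp_k\,\rho(P_k,\nu^k),$$
where $\nu$ ranges over all laws on $(0,\infty)$. We have $\Delta=0$ only under $H_0$. Indeed, unless $Y=0$ a.s., a minimizing sequence is then tight on $[0,\infty)$, and any limit point $\mu$ satisfies $\mu^k=P_k$ and hence has no atom at $0$.

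Existing work treats related problems. The goodness-of-fit tests in [2, 13] concern parametric compound laws, and the analyses of frequency–severity dependence in [4, 12] use parametric models. Decompounding and grouped-data methods [3, 7, 9, 17] estimate $\mu$ itself, which requires conditions on $\mu$ or on the counts. Convolution powers are estimated from individual claims in [16], and sums with a small common support are learned in [8]. We know of no earlier separation rate for $H_0$ with unrestricted $\mu$.

There are two obstacles. First, when the counts are large, the central limit theorem can hide almost everything about $\mu$, so one cannot rely on estimating it. Second, if the counts spread over $\sigma$ values, estimating each $P_k$ separately takes of order $\sigma/\epsilon^2$ observations. We prove the following.

- **Estimation.** Fix a centre $c\geq0$. There is an estimator $\hat\mu$ such that, under $H_0$ and for every $\mu$,
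$$E\sum_kp_k\,\rho(\hat\mu^k,\mu^k)\le\frac C{\sqrt n}\big(E\log^{24}(2+|Y-c|)\big)^{1/2}.$$
So the powers of $\mu$ can be learned even when $\mu$ cannot, and the spread of the counts costs only a polylogarithmic factor.
- **Testing.** Over count laws with $E(Y-c)^4\le\sigma^4$, for given $c$ and $\sigma\ge6$, the sample size needed to distinguish $H_0$ from $\Delta\ge\epsilon$, for small $\epsilon$, is of exact order $\sqrt\sigma/\epsilon^2+\sigma^{2/3}/\epsilon^{4/3}$.
- **Log-concave counts.** For each log-concave count law with sufficiently large standard deviation $s_Y$, the exact order is $\sqrt{s_Y}/\epsilon^2$. The lower bound holds already for one known null severity law, so not knowing $\mu$ costs only a constant factor in the worst case.

Section 2 bounds the complexity of the class of all convolution powers. Section 3 constructs the estimator. Section 4 defines the test and proves its level. Section 5 studies its power and proves the lower bounds.

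## 2 Uniform properties of convolution powers

Throughout, $C$ denotes an absolute constant that may change between occurrences, and $K=2^\lambda$ with an integer $\lambda\ge2$.

Let $\mathcal F_K$ consist of the functions $f=\sum_qa_q1_{I_q}$, where the $I_q$ are at most $K^4$ disjoint intervals of any type and $\sum a_q^2\le1$. Such a function is bounded by $1$ and has total variation at most $2K^2$. Put $\|P-Q\|_K=\sup_{f\in\mathcal F_K}|\int f\,d(P-Q)|$. For probability measures,
$$\rho(P,Q)\le\|P-Q\|_K\le\min\{2,\,2K^2\rho(P,Q)\}.\tag{1}$$
Let $\mathcal G_K$ be the class of functions
$$g(u,v,x)=\int f(x+y)\,d(\mu^u\nu^v)(y),\qquad u,v\in\{0,\dots,K-1\},\ x\in\mathbb R,$$
where $f\in\mathcal F_K$ and $\mu,\nu$ are arbitrary laws on $\mathbb R$.

The first lemma is an inverse Littlewood–Offord statement of the type introduced by Arak [1]. Its greedy selection argument follows Tao and Vu [21]. For $h\in\mathbb R^r$, write $[h]=\{\langle h,m\rangle:m\in\{-1,0,1\}^r\}$.

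**Lemma 2.1.** *Let $A\ge1$ and $r\ge3$ be integers, and let $\mu$ be any law on $\mathbb R$. There is a law $\tilde\mu=(1-\vartheta)\Gamma+\vartheta\Lambda$, with $\vartheta\le8r/A$ and $\Gamma$ supported on $[h]$ for some $h\in\mathbb R^r$, such that*
$$\rho(\mu^u,\tilde\mu^u)\le16A2^{-r}\qquad(A\le u\le2A).$$

**Proof of Lemma 2.1.** Let $Q(\tau)=\sup_x\mu^A([x,x+\tau])$ and $\gamma=2^{2-r}$. We first show that if $Q(\tau)\ge\gamma$, then
$$\mu\{x:\operatorname{dist}(x,[h])>\tau\}\le8r/A\quad\text{for some }h\in\mathbb R^r.\tag{2}$$
Suppose not, so that in particular $8r<A$. Draw independent $U_i,U_i'\sim\mu$ for $i\le A$, and scan the pairs in order. Select $i$ if fewer than $r$ pairs have been selected and $U_i'-U_i$ is farther than $\tau$ from every $\{-1,0,1\}$-combination of the differences already selected.

Condition on the past and on $U_i$, and apply the negation of (2) with $U_i$ as one of the generators. Until $r$ pairs have been selected, each pair is selected with probability at least $8r/A$. By Chernoff's bound, $r$ pairs are selected except with probability $2^{-r}$.

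In that case the $2^r$ subset sums of the selected differences are more than $\tau$ apart. With independent fair bits $\xi_i$, the sum $\sum U_i+\sum\xi_i(U_i'-U_i)$ has law $\mu^A$. Conditioning on everything except the selected bits gives $Q(\tau)\le2^{1-r}<\gamma$. This contradiction proves (2).

If $Q(0)\ge\gamma$, apply (2) with $\tau=0$ and take $\tilde\mu=\mu$. Otherwise $Q(0+)=Q(0)<\gamma$, so there is $\tau>0$ with $Q(\tau/2)<\gamma\le Q(\tau)$. Obtain $\tilde\mu$ by moving each point within $\tau$ of $[h]$ to a nearest point of $[h]$. A sum of $u\le2A$ terms moves by at most $2A\tau$. Convolution does not increase concentration, so for $u\ge A$,
$$\rho(\mu^u,\tilde\mu^u)\le Q(2A\tau)\le4A\,Q(\tau/2)\le4A\gamma.\qquad\square$$

**Theorem 2.2.** *For any points $(u_i,v_i,x_i)$, $i\le n$, and independent random signs $\zeta_i$,*
$$E\sup_{g\in\mathcal G_K}\Big|\sum_{i=1}^n\zeta_i\,g(u_i,v_i,x_i)\Big|\le C\lambda^{17/2}\sqrt n .$$

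**Proof of Theorem 2.2.**

*Step 1: few distinct points.* For each $(u,v)$, sort the corresponding $x_i$ and cut them into consecutive blocks of size $\ell=\lceil n/K^{10}\rceil$, the last block possibly smaller. There are at most $2K^{10}$ blocks in all. Replace each $x_i$ by the last point of its block.

If $\ell=1$, nothing changes. Otherwise $\ell\le2n/K^{10}$. Each $g(u,v,\cdot)$ has variation at most $2K^2$, so summation by parts bounds the change by $2K^4$ times the largest absolute partial sum of signs within a block. By Hoeffding's maximal inequality, this bound has expectation at most $CK^4\sqrt{\ell\lambda}\le C\sqrt n$.

We may therefore assume that there are at most $2K^{10}$ distinct points. Grouping equal points shows that a uniform perturbation of size $CK^{-6}$ changes the expected supremum by at most $CK^{-6}\sqrt{2K^{10}n}\le C\sqrt n$. We neglect such perturbations below.

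*Step 2: removing the exceptional summands.* Split the range of each of $u$ and $v$ into $\{0\}$ and the dyadic intervals $[A,2A)$. This gives $(\lambda+1)^2$ boxes. By the Cauchy–Schwarz inequality, it suffices to prove the bound $C\lambda^{15/2}\sqrt n$ for points in one box.

Apply Lemma 2.1 to $\mu$ and $\nu$ with $r=9\lambda$; for the range $\{0\}$ use $\delta_0$. By (1), this changes $g$ by at most $CK^{-6}$. In $\tilde\mu^u$, the number of summands drawn from $\Lambda$ is binomial with mean at most $16r$. It exceeds $96r$ with probability at most $2^{-96r}$, and the same holds for $\tilde\nu^v$.

Write $\operatorname{bin}_j(u,\vartheta)$ for the binomial probabilities. The class $\mathcal F_K$ is translation invariant. Hence, up to a negligible error, $g$ is a sum over $j,l\le96r$ of averages of functions
$$g^*(u,v,x)=\operatorname{bin}_j(u,\vartheta)\operatorname{bin}_l(v,\vartheta')\int f(x+y)\,d\big(\Gamma^{u-j}\Gamma'^{\,v-l}\big)(y),\qquad f\in\mathcal F_K,\tag{3}$$
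interpreted as zero if $u<j$ or $v<l$. It remains to prove the bound $C\lambda^{11/2}\sqrt n$ for the class (3), with $j,l$ fixed.

*Step 3: an integer model.* Collect the generators of $\Gamma$ and $\Gamma'$ in $h\in\mathbb R^{2r}$. Let $x_1,\dots,x_{n'}$, with $n'\le2K^{10}$, now denote the distinct values of $x$. Formula (3) evaluates $f$ only at the points
$$x_b+\langle h,m\rangle,\qquad b\le n',\quad m\in\{-K,\dots,K\}^{2r}.\tag{4}$$
The ordering of these points, including ties, is determined by the signs of $N=e^{O(\lambda^2)}$ affine functions of $h$. So at most $(2N+1)^{2r}=e^{O(\lambda^3)}$ orderings occur.

Each ordering is also realized by integers $x_b'$ and $h'\in\mathbb Z^{2r}$ of size $e^{O(\lambda^2)}$; compare the sign-preserving rounding in [11]. To see this, treat both $x$ and $h$ as unknowns. Write each tie as an equation and each strict inequality in the form "$\ge1$". By scaling, this system is feasible. A minimal face of its polyhedron contains a point whose coordinates are ratios of minors of the augmented matrix, with a common denominator [20].

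In the $x$-columns, each row has at most one entry $+1$, at most one entry $-1$, and otherwise zeros. This submatrix is therefore totally unimodular. The other $2r+1$ columns have integer entries bounded by $2K$. Expanding along them bounds every minor by $(2K(n'+2r))^{2r+1}$. Multiplying by the absolute value of the denominator gives the required integers.

Fix one integer model for each ordering. After a translation, its points (4) lie in $\{0,\dots,2^\kappa-1\}$, with a common $\kappa\le C\lambda^2$. Since order is preserved, $f$ transfers to $f'=\sum a_q1_{I_q'}$, with disjoint integer intervals $I_q'$ and the same coefficients.

*Step 4: Fourier expansion.* Put $e(y)=\exp(2\pi iy/2^\kappa)$ and write $f'(y)=\sum_t\hat f(t)e(ty)$, with $-2^{\kappa-1}<t\le2^{\kappa-1}$. We claim that
$$\sum_t|\hat f(t)|\le C\kappa^2\le C\lambda^4.\tag{5}$$
Split each $I_q'$ into dyadic intervals, at most two of each length. Then $f'=\sum_{d\le\kappa}f_d$, where $f_d$ is constant on dyadic intervals of length $2^d$ and the squares of these constants sum to at most $2$.

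Let $\varpi=2^{\kappa-d}$. The coefficient $\hat f_d(t)$ is $2^{-\kappa}$ times a product of two factors. The first has period $\varpi$, and by Parseval's identity its absolute values sum to at most $\sqrt2\,\varpi$ over a period. The second is a Dirichlet kernel, bounded by $2^d/\max\{1,2\lfloor|t|/\varpi\rfloor\}$. Hence $\sum_t|\hat f_d(t)|\le C(d+1)$, and (5) follows.

Lift $\Gamma$ and $\Gamma'$ to laws on coefficient vectors $m$. By independence of the summands, $g^*(u,v,x_b)$ is a combination, with coefficients $\hat f(t)$, of functions
$$\operatorname{bin}_j(u,\vartheta)\operatorname{bin}_l(v,\vartheta')\,e(tx_b')\,z^{u-j}z'^{\,v-l},\qquad|z|,|z'|\le1.\tag{6}$$
These functions are bounded by $1$ and are $K$-Lipschitz in each of $\vartheta,\vartheta',z,z'$. Take a $K^{-7}$-net for these parameters, and count the orderings and the values of $t$. This approximates the class (6) within $CK^{-6}$ by $e^{O(\lambda^3)}$ functions. Its expected supremum is therefore at most $C\lambda^{3/2}\sqrt n$. Multiplying by (5) completes the proof. $\square$

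## 3 From separate counts to all counts: the estimator $\hat\mu$

Let $(X_i,Y_i)$, $i\le n$, be a sample. Fix $c\ge0$ and put $W_K=\{k\in\mathbb N_0:|k-c|<K/2\}$.

For $k\in W_K$, a *$K$-chain for $k$* is a nonempty sequence of at most $2\lambda+1$ distinct indices $i$ with $Y_i\in W_K$, together with signs $\eta_i$. We require that the partial sums of $\eta_iY_i$ stay in $[0,k]$ and end at $k$. Such walks are familiar from the theory of periods of words [10].

If step $i$ joins $y$ to $y'$, put $u_i=\min(y,y')$ and $v_i=k-\max(y,y')$. Then $u_i+v_i=k-Y_i<K$. Telescoping $\mu^y\nu^{k-y}$ along the walk gives, for any laws $\mu$ and $\nu$,
$$\mu^k-\nu^k=\sum_i\eta_i\,\mu^{u_i}\nu^{v_i}\big(\mu^{Y_i}-\nu^{Y_i}\big).\tag{7}$$
This identity lets us subtract counts without deconvolving. The same telescoping along $0\to k-1\to1\to k$ gives
$$\rho(\mu^k,\nu^k)\le2\rho(\mu^{k-1},\nu^{k-1})+\rho(\mu^{k-2},\nu^{k-2}),\qquad k\ge2.\tag{8}$$

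Let $N_K(k)$ be the largest number of pairwise disjoint $K$-chains for $k$. Fix such a family, using only the counts. When $N=N_K(k)\ge1$, define
$$D_{K,k}(\nu)=\frac1N\sup_{g\in\mathcal G_K}\Big|\sum_i\eta_i\Big(g(u_i,v_i,X_i)-\int g(u_i,v_i,x)\,d\nu^{Y_i}(x)\Big)\Big|,$$
where $i$ runs through all chains of the family. Put
$$R_n(\nu)=\sup_K\ \sup_{k\in W_K,\ N_K(k)\ge1}\lambda^{-9}\sqrt{N_K(k)}\,D_{K,k}(\nu).$$
Our estimator is any law $\hat\mu$ on $(0,\infty)$ with $R_n(\hat\mu)\le\inf_\nu R_n(\nu)+1$.

By bounded convergence, the supremum over $\mathcal G_K$ can be restricted to rational coefficients and endpoints and to finitely supported rational laws. So $R_n$ is jointly Borel in $\nu$ and the data, and $\hat\mu$ can be chosen universally measurable by the Jankov–von Neumann theorem.

Finally, set
$$b_K(k)=\frac{\lambda^9}{\sqrt{1+N_K(k)}},\qquad w_K(k)=\min\Big\{1,\frac{K^3(1+N_K(k))}n\Big\}.$$

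**Theorem 3.1.** *Let $H_0$ hold, and condition on the counts. For $t\ge1$, with probability at least $1-Ce^{-t^2}$,*
$$\|\hat\mu^k-\mu^k\|_K\le Ct\,b_K(k)\qquad\text{for all }K\text{ and all }k\in W_K .$$

**Proof of Theorem 3.1.** A family of $N$ chains contains at most $(2\lambda+1)N$ independent observations. Symmetrization and Theorem 2.2 give $E\sqrt N D_{K,k}(\mu)\le C\lambda^9$.

Changing one observation changes $\sqrt ND_{K,k}(\mu)$ by at most $2/\sqrt N$. By the bounded differences inequality, this quantity exceeds its mean by $t\lambda^9$ with probability at most $\exp(-t^2\lambda^{17}/5)$. Summing over the at most $2^\lambda$ values of $k$, and then over $\lambda$, gives $P(R_n(\mu)>C+t)\le Ce^{-t^2}$.

Now integrate $f\in\mathcal F_K$ against (7), with $\nu=\hat\mu$, and average over the $N$ chains. The resulting function $g$ belongs to $\mathcal G_K$, so
$$\|\hat\mu^k-\mu^k\|_K\le D_{K,k}(\mu)+D_{K,k}(\hat\mu)\le(2R_n(\mu)+1)\lambda^9/\sqrt N .$$
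If $N=0$, use (1). $\square$

We next show that chains are plentiful, whatever the law of the counts.

**Lemma 3.2.** *Let $a_0<\dots<a_M$ belong to $W_K$, with $M>5\lambda^2$. Then some $a_t$ has a $K$-chain using only $a_0,\dots,a_{t-1}$, each at most once.*

**Proof of Lemma 3.2.** The gaps $d_q=a_q-a_{q-1}$ fall into $\lambda$ dyadic classes, so some class $[\delta,2\delta)$ contains at least $5\lambda+1$ of them. Keep every fifth gap of this class until $\lambda+1$ have been kept. If $q<t$ are kept indices, then $t-q\ge5$ and $a_q+4\delta\le a_{t-1}$.

The $2^{\lambda+1}$ subset sums of the kept gaps are integers in $[0,K)$, so two of them coincide. Cancel common terms and isolate the largest remaining index $t$. This gives
$$d_t=\sum_{q\in\mathcal I}\pm d_q,$$
where $\mathcal I$ is a set of at most $\lambda$ kept indices smaller than $t$.

Order these terms as follows. While both signs remain, use a positive term if the current sum is below $2\delta$, and a negative term otherwise. Once only one sign remains, the sums move monotonically to $d_t$. All partial sums therefore lie in $[0,4\delta]$.

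Realize $+d_q$ by the steps $+a_q,-a_{q-1}$, and $-d_q$ by the steps $+a_{q-1},-a_q$. Every position lies between $0$ and $\max_{q\in\mathcal I}a_q+4\delta\le a_t$. A last step $+a_{t-1}$ reaches $a_t$. The walk uses at most $2\lambda+1$ distinct terms. $\square$

**Lemma 3.3.** *Let the counts be i.i.d. and $S\subset W_K$, and put $\pi=P(Y\in S)$. Writing $b_k=b_K(k)$ and $w_k=w_K(k)$, we have*
$$E\sum_{k\in S}p_kw_kb_k^2\le\frac{C\lambda^{21}}n,\qquad E\sum_{k\in S}\frac{p_k}{w_k}\le\pi+K^{-2},\qquad E\sum_{k\in S}p_kb_k\le C\lambda^{21/2}\sqrt{\frac{\pi+K^{-2}}n}.$$

**Proof of Lemma 3.3.** Add an independent count $Y_0$. Scan the indices $0,\dots,n$ whose counts lie in $W_K$, in nondecreasing order of count. Retain an index if its count has no chain among the indices already retained. The retained counts are distinct, so Lemma 3.2 shows that there are at most $D=6\lambda^2$ of them. Every other scanned index has a chain among them. (This is an eluder-dimension argument in the sense of [19].)

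Remove the retained indices and repeat. After $t$ rounds, all but at most $tD$ of the scanned indices have $t$ disjoint chains that do not use the index itself. By exchangeability,
$$P\big(Y_0\in W_K,\ N_K(Y_0)<t\big)\le tD/(n+1).$$
Since $w_kb_k^2=\lambda^{18}\min\{(1+N_K(k))^{-1},K^3/n\}$, the first expectation is at most
$$\lambda^{18}\int_0^{K^3/n}\min\Big\{1,\frac D{ny}\Big\}\,dy\le\frac{C\lambda^{21}}n .$$

Each observation with $Y_i=k$ is a chain for $k$. Hence $N_K(k)$ dominates a $\operatorname{Bin}(n,p_k)$ variable, and $p_kE(1+N_K(k))^{-1}\le1/n$. The second bound follows from $1/w_k\le1+nK^{-3}(1+N_K(k))^{-1}$. The third follows from the first two by the Cauchy–Schwarz inequality. $\square$

**Corollary 3.4.** *Let $H_0$ hold and let the sample be i.i.d. For every severity law and every count law,*
$$E\sum_kp_k\,\rho(\hat\mu^k,\mu^k)\le\frac C{\sqrt n}\big(E\log^{24}(2+|Y-c|)\big)^{1/2}.$$
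*If $Y$ has standard deviation $s_Y$ and $c=EY$, the right side is at most $C\log^{12}(2+s_Y)/\sqrt n$.*

**Proof of Corollary 3.4.** Partition $\mathbb N_0$ into $W_4$ and the sets $W_{2^\lambda}\setminus W_{2^{\lambda-1}}$, $\lambda\ge3$. Denote their probabilities by $\pi^{(\lambda)}$. By Theorem 3.1, Lemma 3.3 and the Cauchy–Schwarz inequality, the risk is at most
$$\frac C{\sqrt n}\sum_\lambda\lambda^{21/2}\big(\sqrt{\pi^{(\lambda)}}+2^{-\lambda}\big)\le\frac C{\sqrt n}\Big(\sum_\lambda\lambda^{24}\pi^{(\lambda)}\Big)^{1/2}.$$
On the set indexed by $\lambda$ we have $\lambda\le C\log(2+|k-c|)$, which proves the first claim. The second follows from $2+y\le(2+s_Y)(1+y/(2+s_Y))$ and $\log^{24}(1+x)\le Cx^2$. $\square$

## 4 The test statistics and their null properties

Suppose now that there are $2n$ observations. Compute $\hat\mu$, $b_K$ and $w_K$ from the first $n$, and put $G_k=\hat\mu^k$.

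Fix a scale $\sigma\ge1$. Let $K_0$ be the smallest power of two that is at least $4\sigma$, and let $K_j=2^jK_0$. Define the shells $S_0=W_{K_0}$ and $S_j=W_{K_j}\setminus W_{K_{j-1}}$ for $j\ge1$. Within shell $j$ we write
$$K=K_j=2^\lambda,\qquad L=4\lambda,\qquad b_k=b_K(k),\qquad w_k=w_K(k).$$

For $i>n$, take independent uniform variables $\xi_i$ and form
$$V_i=G_{Y_i}((-\infty,X_i))+\xi_i\,G_{Y_i}(\{X_i\}).$$
Let $m_k$ be the number of $i>n$ with $Y_i=k$, and let $\hat F_k$ be the empirical law of the corresponding $V_i$. Let $\mathcal D_l$ be the partition of $[0,1]$ into $2^l$ right-closed dyadic cells, with $0$ added to the first cell. For $m_k\ge2$ put
$$\hat q_{k,l}=\frac1{m_k(m_k-1)}\sum_{i\ne i'}1\{V_i,V_{i'}\text{ share a cell of }\mathcal D_l\}-2^{-l},\qquad\hat Q_k(L')=\sum_{l=1}^{L'}l^2\hat q_{k,l},$$
where $i,i'$ run over the group with count $k$. For $m_k\ge1$ put $\hat\omega_k=\sup_J|\hat F_k(J)-|J||$, where $J$ ranges over intervals contained in one cell of $\mathcal D_L$. The statistics are
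$$T_j=\sum_{k\in S_j,\ m_k\ge2}w_km_k\hat Q_k(L),\qquad Z_j=\sum_{k\in S_j,\ m_k\geq1}m_k\hat\omega_k .$$
The first combines multiresolution chi-square statistics, as in [14], with the normalization by group size used in [5]. The second detects departures below the finest resolution.

Let $M_j$ be the number of terms in $T_j$, and let $B_j=L^6\sum_{k\in S_j,\,m_k\ge2}w_km_kb_k^2$. We reject $H_0$ if, for some $j$,
$$T_j>t_j:=C_\alpha(j+1)\big(1+\sqrt{M_j}+B_j\big)$$
or
$$Z_j>z_j:=C_\alpha(j+1)^2\Big(\sum_{k\in S_j}m_kb_k+\sqrt{n/K}+K^{2/3}n^{1/3}\Big).$$

For the analysis, let $F_k$ be the law of $V_i$ given the first half of the sample and $Y_i=k$. Let $e_k$ be $F_k$ minus the uniform law, and define
$$q_{k,l}=\sum_{I\in\mathcal D_l}e_k(I)^2,\qquad Q_k(L')=\sum_{l\le L'}l^2q_{k,l},\qquad\varsigma_k(L')=\sum_{l\le L'}l^2(2^{-l}+q_{k,l})^{1/2},$$
$$\gamma_k=\max_{1\le a\le2^L}\big|e_k([0,a2^{-L}])\big|,\qquad\omega_k=\sup_J|e_k(J)|,$$
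with $J$ as above.

**Lemma 4.1.** *Condition on the first half of the sample and on all counts.*

*(a) We have $\rho(P_k,G_k)\le\gamma_k+\omega_k$, $\ \omega_k\le K^{-4}+2\gamma_k$, and $\|e_k\|_K\le\|P_k-G_k\|_K$.*

*(b) For $m_k\ge2$ and $L'\le L$, we have $E\hat Q_k(L')=Q_k(L')$ and*
$$\operatorname{Var}\big(m_k\hat Q_k(L')\big)\le4m_k\varsigma_k(L')Q_k(L')+4\varsigma_k(L')^2 .$$

*(c) For $m_k\ge1$, we have $E\hat\omega_k\le C(\omega_k+K^{-1}m_k^{-1/2}+m_k^{-2/3})$.*

**Proof of Lemma 4.1.** We omit the index $k$.

(a) With $y=G((-\infty,x])$, we have $F([0,y))\le P((-\infty,x])\le F([0,y])$. This gives the first inequality. For $J\subset I\in\mathcal D_L$ we have $-|I|\le e(J)\le F(I)\le|I|+2\gamma$, which gives the second.

For fixed $\xi$, the map $X\mapsto V$ is nondecreasing, so composition with it preserves $\mathcal F_K$. The randomized map sends $G$ to the uniform law. Averaging over $\xi$ gives the third inequality.

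(b) Let $\Psi(y)=(l\,1_I(y))_{l\le L',\,I\in\mathcal D_l}$, and let $\Phi(y)$ be $\Psi(y)$ minus its mean under the uniform law. Then $\hat Q$ is the U-statistic with kernel $\langle\Phi(y),\Phi(y')\rangle$. Put $\theta=E\Phi(V)$ and $\Sigma=\operatorname{Cov}\Phi(V)$. Hoeffding's decomposition gives
$$E\hat Q=\|\theta\|^2=Q,\qquad\operatorname{Var}\hat Q=\frac4m\theta^{\top}\Sigma\theta+\frac2{m(m-1)}\|\Sigma\|_{HS}^2 .$$
Since $0\preceq\Sigma\preceq E\Psi\Psi^\top$, Minkowski's inequality gives
$$\|\Sigma\|_{HS}\le\|\langle\Psi(V),\Psi(V')\rangle\|_{L^2}\le\sum_ll^2\Big(\sum_{I\in\mathcal D_l}F(I)^2\Big)^{1/2}=\varsigma .$$

(c) Condition on the number of observations in a cell $I\in\mathcal D_L$ and apply the Dvoretzky–Kiefer–Wolfowitz inequality. Together with the binomial fourth moment, this gives
$$E\sup_{J\subset I}|\hat F(J)-F(J)|^4\le C\big(F(I)^2m^{-2}+F(I)m^{-3}\big).$$
Sum over $I$ and use $F(I)\le K^{-4}+\omega$. We obtain
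$$E\hat\omega\le\omega+C(K^{-1}+\omega^{1/4})m^{-1/2}+Cm^{-3/4}.$$
Finally, $\omega^{1/4}m^{-1/2}\le\omega+m^{-2/3}$ by Young's inequality. $\square$

**Theorem 4.2.** *There is a constant $C_\alpha$, depending only on $\alpha\in(0,1)$, with the following property. Under $H_0$, for every $n$, $\mu$, $c$ and $\sigma$, the test rejects with probability at most $\alpha$, conditionally on all counts.*

**Proof of Theorem 4.2.** Constants in this proof may depend on $\alpha$. By Theorem 3.1 and Lemma 4.1(a), outside an event of probability $\alpha/3$ we have $\|e_k\|_K\le Cb_k$ in all shells. Condition on a first half of the sample for which this holds. Then $\omega_k\le Cb_k$ and $Q_k(L)\le CL^3b_k^2$.

We have $\varsigma_k(L)\le L^3$, and also $\varsigma_k(L)\le C+L^{3/2}Q_k(L)^{1/2}$. Lemma 4.1(b) therefore gives
$$ET_j\le CB_j,\qquad\operatorname{Var}T_j\le C(M_j+B_j).$$
Since $|S_j|\le K$, Lemma 4.1(c) and Hölder's inequality give
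$$EZ_j\le C\Big(\sum_{k\in S_j}m_kb_k+\sqrt{n/K}+K^{2/3}n^{1/3}\Big).$$
For large $C_\alpha$, the Chebyshev and Markov inequalities bound each of the two rejection probabilities in shell $j$ by $\alpha/(6(j+1)^2)$. Summing over $j$ completes the proof. $\square$

## 5 Power study

The observations are now i.i.d. Put $\pi_j=P(Y\in S_j)$, $p_{\max}=\max_kp_k$, $\phi=\min\{1,np_{\max}\}$, and
$$r_j=\frac{K_j^{1/4}\pi_j^{1/2}+K_j^{-1/2}}{\sqrt n}+\frac{K_j^{1/2}(\phi n\pi_j)^{1/4}}n .$$

### 5.1 Guaranteed power

**Theorem 5.1.** *For $\alpha,\beta\in(0,1)$ there is $C_*=C_*(\alpha,\beta)$ such that the test has power at least $1-\beta$ whenever*
$$\Delta>\sum_{j\ge0}\min\{\pi_j,\ C_*(j+1)^4r_j\}.$$

**Proof of Theorem 5.1.** Constants $C$ in this proof may depend on $\alpha$ and $\beta$, but not on $C_*\ge2$.

*Step 1: the thresholds.* Put $v_j=\min\{K_j,\phi n\pi_j\}$ and $\Pi_j=\sum_{k\in S_j}p_k/w_k$. Note that $E[m_k1\{m_k\ge2\}]\le\phi np_k$. By Lemma 3.3 and independence of the two halves,
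$$EM_j\le v_j,\qquad EB_j\le C\phi\lambda^{27},\qquad E\sum_{k\in S_j}m_kb_k\le Cnr_j,\qquad E\Pi_j\le\pi_j+K^{-2}.$$
By Markov's inequality, there is an event $\mathcal E$ of probability at least $1-\beta/2$ on which, for all $j$, each of these four variables is at most $C(j+1)^2$ times the displayed bound.

Condition on a first half of the sample for which the bounds on the $\Pi_j$ hold. Since $\sum_kp_k\rho(P_k,G_k)\ge\Delta$, and shell $j$ contributes at most $\pi_j$, there is a $j$ with
$$\pi_j\ge\sum_{k\in S_j}p_k\,\rho(P_k,G_k)>x:=C_*(j+1)^4r_j.\tag{9}$$
Fix this $j$ and write $\pi=\pi_j$, $v=v_j$.

From (9) we get $n\pi\ge\sqrt K$, so $n\geq2$. As $p_{\max}\ge\pi/K$, it follows that $v\ge1$. Also $\phi\lambda^{27}\le C\sqrt\phi\,K^{1/4}\le C\sqrt v$. Hence, on $\mathcal E$,
$$t_j\le C(j+1)^3\sqrt v.\tag{10}$$
Put $\bar\gamma=\sum_{k\in S_j}p_k\gamma_k$ and $\bar\omega=\sum_{k\in S_j}p_k\omega_k$. By Lemma 4.1(a), $\bar\gamma+\bar\omega>x$.

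*Step 2: the case $\bar\gamma<x/6$.* Here $5x/6<\bar\omega\le K^{-4}+x/3$. Thus $K^{-4}>x/2\ge(Kn)^{-1/2}$, so $n>K^7$. It follows that $K^{2/3}n^{1/3}\le\sqrt{n/K}$, and so $z_j\le C(j+1)^4nr_j$ on $\mathcal E$.

For each $k$, choose an interval $J_k$ within one cell and a sign $\eta_k$ such that $\eta_ke_k(J_k)\ge\omega_k/2$. Then
$$Z_j\ge\sum_{i>n}1\{Y_i\in S_j\}\,\eta_{Y_i}\big(1\{V_i\in J_{Y_i}\}-|J_{Y_i}|\big).$$
The right side has mean at least $nx/4$ and variance at most $n\pi\le(nr_j)^2$. For large $C_*$, Chebyshev's inequality bounds the probability of $\mathcal E\cap\{Z_j\le z_j\}$ by $\beta/2$.

*Step 3: the case $\bar\gamma\ge x/6$.* Put $h(m)=m1\{m\ge2\}$ and $A=\sum_{k\in S_j}w_kh(m_k)\gamma_k^2$. Elementary binomial estimates give
$$Eh(m_k)\ge C^{-1}\min\{np_k,(np_k)^2\},\qquad\operatorname{Var}h(m_k)\le C\min\{np_k,(np_k)^2\}.$$
Multinomial counts are negatively associated [15], $h$ is increasing, and $w_k\gamma_k^2\le1$. Therefore $\operatorname{Var}A\le C\,EA$.

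By the Cauchy–Schwarz inequality and $1/w_k\le1+n/K^3$,
$$\bar\gamma^2\le C\,EA\sum_{k\in S_j}\frac{p_k/n+1/n^2}{w_k}\le C(j+1)^2\,EA\,\Big(\frac{\pi+K^{-2}}n+\frac K{n^2}\Big).$$
The last bracket is at most $r_j^2/\sqrt v$. Thus
$$EA\ge C^{-1}C_*^2(j+1)^6\sqrt v,\tag{11}$$
and $A\ge EA/2$ except with probability $C/C_*^2$.

It remains to compare $T_j$ with $A$. To avoid logarithmic losses in the variance, we truncate each group at its own level. Set
$$L_k=\min\{L,\lceil C_0+3\log_2(1/\gamma_k)\rceil\},$$
with $C_0$ a large absolute constant and $L_k=L$ if $\gamma_k=0$. Three facts hold.

- **Signal.** Some initial interval on the grid of level $L_k$ has discrepancy at least $\gamma_k/2$. This is clear if $L_k=L$. Otherwise it follows from monotonicity of distribution functions and $2^{-L_k}\le\gamma_k/2$. Such an interval is a union of at most one cell from each level. Hence $\gamma_k/2\le\sum_{l\le L_k}\sqrt{q_{k,l}}$, and the Cauchy–Schwarz inequality gives $Q_k(L_k)\ge\gamma_k^2/8$.
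- **Discarded levels.** Since $\hat q_{k,l}\ge-2^{-l}$, the levels $L_k<l\le L$ contribute at least $-\gamma_k^2/16$ to $\hat Q_k(L)$.
- **Variance.** We have $q_{k,l}\le4\gamma_k$, so $\varsigma_k(L_k)\le C+2L_k^3\sqrt{\gamma_k}\le C$.

Condition also on the remaining counts. Let $T'=\sum w_km_k\hat Q_k(L_k)$, summed over the same groups as $T_j$, and let $A'$ be its conditional mean. The three facts and Lemma 4.1(b) give
$$A'\ge A/8,\qquad T_j\ge T'-A'/2,\qquad\operatorname{Var}T'\le C(M_j+A').$$
On $\mathcal E\cap\{A\ge EA/2\}$, Chebyshev's inequality and (11) show that $T'\ge3A'/4$ except with probability $C/C_*^2$. In that case $T_j\ge EA/64$. For large $C_*$ this exceeds $t_j$, by (10) and (11), and the two exceptional probabilities total at most $\beta/2$. $\square$

Call a count law *log-concave* if its support is an interval of integers and $p_k^2\ge p_{k-1}p_{k+1}$. Examples are the Poisson and binomial laws, and the negative binomial laws with shape at least one. These include all count margins used in the simulations of [6].

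**Corollary 5.2.** *Let $C$ denote a constant depending only on $\alpha$ and $\beta$.*

*(a) For any fixed $c$ and $\sigma$, the test is consistent against every fixed alternative.*

*(b) If $E(Y-c)^4\le\sigma^4$, it has power at least $1-\beta$ whenever*
$$\Delta\ge\frac C{\sqrt n}\Big(\sigma^{1/4}+\sigma^{1/2}\min\{p_{\max},1/n\}^{1/4}\Big).$$
*In particular, $n\ge C(\sqrt\sigma/\epsilon^2+\sigma^{2/3}/\epsilon^{4/3})$ suffices when $\Delta\ge\epsilon$.*

*(c) Let $Y$ be log-concave with standard deviation $s_Y$. Take $c=EY$ and $\sigma$ a sufficiently large absolute multiple of $1+s_Y$. Then $n\ge C\sqrt{1+s_Y}/\epsilon^2$ suffices when $\Delta\ge\epsilon$.*

**Proof of Corollary 5.2.** (a) Each $r_j$ tends to zero and $\sum\pi_j=1$. So the bound in Theorem 5.1 tends to zero by dominated convergence.

(b) Markov's inequality gives $\pi_j\le16^{-j}$, and $K_j\asymp2^j\sigma$. Now sum $(j+1)^4r_j$ over $j$.

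(c) Let $k_0$ be a mode, and let $m$ be the number of integers in the interval $\{k:p_k\ge p_{\max}/2\}$. Then $p_{\max}\le2/m$. Log-concavity gives $p_k\le p_{\max}2^{-|k-k_0|/m}$ for $|k-k_0|\ge m$. Hence $mp_{\max}\ge1/C$ and $E(Y-k_0)^4\le Cm^4$. Chebyshev's inequality also gives $3/4\le(4s_Y+1)p_{\max}$. Consequently
$$m\asymp1+s_Y\asymp1/p_{\max},\qquad E(Y-EY)^4\le C(1+s_Y)^4,\tag{12}$$
with absolute constants, and (b) applies. $\square$

### 5.2 Optimality

We use Theorem 1 of Chan, Diakonikolas, Valiant and Valiant [5]. Given samples from two unknown laws $q_0,q_1$ on $m\ge2$ points, distinguishing $q_0=q_1$ from $\|q_0-q_1\|_1\ge\epsilon$ with error probabilities at most $1/3$ requires $\Omega(\max\{\sqrt m/\epsilon^2,\,m^{2/3}/\epsilon^{4/3}\})$ observations, for $0<\epsilon\le1$.

**Theorem 5.3.** *There are absolute constants $\epsilon_0,s_0,C>0$ such that the following holds for $0<\epsilon\le\epsilon_0$. Consider any test of $H_0$ against $\Delta\ge\epsilon$ that uses $n$ observations and has both error probabilities at most $1/3$.*

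*(a) If $c\ge0$, $\sigma\ge6$, and the guarantees hold for all count laws with $E(Y-c)^4\le\sigma^4$, then*
$$n\ge C^{-1}\big(\sqrt\sigma/\epsilon^2+\sigma^{2/3}/\epsilon^{4/3}\big).$$

*(b) If the guarantees hold for one fixed log-concave count law with $s_Y\ge s_0$, then $n\ge C^{-1}\sqrt{s_Y}/\epsilon^2$. This remains true for a suitable simple null hypothesis, and for alternatives in which the severities are i.i.d. given the count.*

**Proof of Theorem 5.3.** Both constructions use disjoint triples of counts $(k_a-2,k_a-1,k_a)$, with $P_k=\mu^k$ except at the counts $k_a$. For any law $\nu$, put $d_k=\rho(P_k,\nu^k)$. The triangle inequality and (8) give
$$\rho(P_{k_a},\mu^{k_a})\le2\,(d_{k_a}+d_{k_a-1}+d_{k_a-2}).\tag{13}$$
So a perturbation at $k_a$ cannot be absorbed by changing the severity law.

(a) Choose $m=\lfloor\sigma/3\rfloor$ triples in $(c,c+\sigma]$, and let $\mu$ be exponential. Given laws $q_0,q_1$ on $\{1,\dots,m\}$, generate an observation as follows. Draw a fair bit $\eta$, then $a\sim q_\eta$, and then $Y$ uniformly from triple $a$. If $Y\ne k_a$, draw $X\sim\mu^Y$. If $Y=k_a$, draw $X$ from $\mu^Y$ conditioned to lie below its median when $\eta=0$, and above it when $\eta=1$.

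If $q_0=q_1$, then $H_0$ holds. In general, put $\bar q=(q_0+q_1)/2$. Each count in triple $a$ has probability $\bar q(a)/3$, and evaluation at the median gives
$$\rho(P_{k_a},\mu^{k_a})\ge\frac{|q_0(a)-q_1(a)|}{4\bar q(a)}.$$
By (13), $\Delta\ge\|q_0-q_1\|_1/24$. The quoted lower bound now applies.

(b) Take $m$ as in (12), and choose $s_0$ so that $m\ge3$. The interval $\{k:p_k\ge p_{\max}/2\}$ contains $\lfloor m/3\rfloor$ disjoint triples, and each of its counts has probability of order $1/m$.

For the moment allow real severities, and let $\mu=N(\ell,1)$. For $0<\theta\le1/2$ and independent standard normal variables $\xi_a$, give count $k_a$ the severity law
$$N\big(\ell+\theta\xi_a/\sqrt{k_a},\ 1-\theta^2\big).$$
After standardization by the null mean and variance, the total at that count has law $N(\theta\xi_a,1-\theta^2)$. Hence $\rho(P_{k_a},\mu^{k_a})\ge C^{-1}\theta\min\{|\xi_a|,1\}$.

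By Markov's inequality, with probability at least $0.92$ at least half of the $|\xi_a|$ exceed $1/20$. On this event (13) gives $\Delta\ge\theta/C$. Choose $\theta$ to be an absolute multiple of $\epsilon$ for which this bound equals $2\epsilon$.

Now average over the $\xi_a$. Given the counts, the standardized totals in a perturbed group of size $d$ are centred Gaussian with covariance $(1-\theta^2)I+\theta^2\mathbf 1\mathbf 1^\top$. Their Kullback–Leibler divergence from the null law is
$$-\tfrac12\big[\log(1+(d-1)\theta^2)+(d-1)\log(1-\theta^2)\big]\le\tfrac12d(d-1)\theta^4 .$$
The divergence for the whole sample is therefore at most $\frac12n^2\theta^4\sum_kp_k^2\le n^2\theta^4/m$. If $n\theta^2\le\sqrt m/10$, Pinsker's inequality bounds the total variation distance between the mixture and the null law by $0.08$.

Finally, replace every severity by its absolute value. As $\ell\to\infty$, the resulting changes in the sample laws and in $\Delta$ vanish by dominated convergence. For large $\ell$ we thus have positive severities, $\Delta\ge\epsilon$ with prior probability at least $0.9$, and total variation distance at most $0.1$. The average power of the test would then be both at least $0.9\cdot\frac23$ and at most $\frac13+0.1$, which is impossible. Hence $n\theta^2>\sqrt m/10$, and (12) finishes the proof. $\square$

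**Remark 5.4.** For Poisson counts with sufficiently large mean $\bar k$, Corollary 5.2 and Theorem 5.3 give the sample complexity $\Theta(\bar k^{1/4}/\epsilon^2)$ for small $\epsilon$. Estimating each conditional law by its own empirical distribution would require of order $\bar k^{1/2}/\epsilon^2$ observations.

## 6 Conclusion

The random-sum hypothesis can be tested from counts and totals at the optimal rate, with no moment, smoothness or lattice condition on the severities. The reason is that the observable convolution powers can be estimated at rate $n^{-1/2}$, up to a polylogarithmic factor in the spread of the counts, whether or not their common root can be recovered.

The results have three limits. The distance $\Delta$ concerns the observable law, so dependence that summation hides is not claimed to be detectable. The optimal rates use a centre and a scale for the counts, although level and consistency hold for any choice of them. Finally, $\hat\mu$ is defined by an infinite-dimensional minimization, and we have not optimized the constants or logarithmic exponents. Finding an efficiently computable procedure with the same guarantees remains open.
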